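# On the Limits of Learning to Signal: Reward Filtering Succeeds in Chains of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Urn reinforcement is a basic model of how communication arises without prior agreement. Argiento, Pemantle, Skyrms and Volkov proved that a sender and a receiver almost surely learn to transmit a fair bit. They left open the case in which the bit must pass through an intermediary. We settle this problem for every number of intermediaries and all positive initial weights. Following the treatment of test-time compute by Yu, Di, Gu and Zhou, we view the whole team as one Bayesian mixture of reference policies whose context contains only its own rewarded outputs. A balance relation for the urns yields an invariant measure, and hence an anti-concentration bound that is uniform in time. The bound excludes the degenerate equilibria that linear stability arguments cannot treat. We also show that a chain of $\ell$ agents takes $\exp(e^{\Theta(\ell)})$ rounds to learn.

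## 1 Introduction

How signals acquire meaning among agents who only repeat what has worked is a basic question in the theory of learning in games (Lewis, 1969; Skyrms, 2010). In the standard model, a sender sees a fair bit and emits one of two signals, and a receiver guesses the bit. Each choice is a draw from an urn. After a correct guess, each drawn ball is returned with a copy, and after a wrong guess nothing changes (Roth and Erev, 1995). Argiento et al. (2009) proved that the success probability tends to one almost surely.

They closed with several extensions that had been simulated but not analyzed. One is the *signaling chain*, in which an intermediary must also learn how to pass the signal on; see also Skyrms (2009, 2010). This leaves a first question:

<p align="center"><i>Does a signaling chain always learn to communicate?</i></p>

A third agent changes the problem. If $d_j\in[-1,1]$ measures how strongly the output of agent $j$ depends on its input, the success probability is $(1+d_1\cdots d_\ell)/2$. Where three of the $d_j$ vanish, so do the gradient and the Hessian. The usual non-convergence theorems need a linearly unstable direction, and these points have none. Degenerate equilibria of other urn schemes do attract with positive probability (Pemantle, 1991). Even if the chain escapes, the flat landscape raises a second question:

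<p align="center"><i>How does the learning time grow with the length of the chain?</i></p>

We answer both. The learning rule has a counterpart in language-model inference. Yu et al. (2025) model a generator as a Bayesian mixture of reference policies. They feed back only its high-reward outputs, and analyze this loop as posterior updating. A team of urn learners runs exactly this loop, with a Dirichlet prior over policies. Our contributions are as follows.

- **Limits of reward filtering.** For every team and every binary reward, we bound the probability of each posterior, uniformly in time (Theorem 4.1). The bound needs no non-degeneracy assumption.
- **Chains always learn.** For every length and all positive initial weights, the agents converge almost surely to a perfect code (Theorem 5.1). To our knowledge, no case with three or more agents was known.
- **The learning time.** With one ball of each colour initially, learning takes doubly exponential time in the length of the chain. We prove both the upper and the lower bound (Theorem 5.2).

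Section 3 defines the model and its mixture representation. Section 4 treats general teams, Section 5 treats chains, and Section 6 concludes. Full proofs are in the appendices.

**Notation.** We write $[\ell]=\{1,\dots,\ell\}$ and denote the two values of a bit by $+$ and $-$. Time intervals consist of integers. The expression $x=y\pm z$ means $|x-y|\le z$. Stochastic matrices have rows that sum to one.

## 2 Related Work

**Learning to signal.** The closest earlier result is the two-agent theorem of Argiento et al. (2009). Hu, Skyrms and Tarrès (2011) allow two agents any numbers of states and signals. They show that the expected payoff is a submartingale and that inefficient outcomes can have positive probability. Kious and Tarrès (2016) extend this analysis to pairwise communication on a graph. Gosti (2018) studies chains under a different rule, probe and adjust.

**Avoiding unstable equilibria.** The theorems of Pemantle (1990) and Brandière and Duflo (1996) require linear instability. Beggs (2005) and Hopkins and Posch (2005) analyze urn reinforcement in games in normal form. Our bound is instead a stochastic counterpart of volume preservation in replicator dynamics (Eshel and Akin, 1983; Hofbauer, 1996). We also compare logarithms of urn counts with their compensators, a standard device for reinforced processes (Tarrès, 2004).

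**Filtered Bayesian predictors.** Yu et al. (2025) assume that one reference policy explains every high-reward output better than the others, by a margin. They deduce that filtering concentrates the posterior on that policy. We use their representation, but a chain has several optimal policies and no margin. Watkins and Buttkewitz (2014) combine an exchangeable predictor with selection to obtain a reversible population model. Our identity (2) is a balance relation of that kind, for a context that grows.

## 3 Preliminaries

**Task Description.** A *team* has a finite set $U$ of urns, and urn $u$ has a finite set $\mathcal A_u$ of colours. A *policy* $\vartheta$ gives each urn a probability vector $\vartheta(u,\cdot)$. A *play* $\omega$ records the chance moves and the draws of one round. The next urn may depend on earlier events in the round, but no urn is used twice in a play. There are finitely many plays, with probabilities
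$$\pi^\vartheta(\omega)=c(\omega)\prod_{(u,a)\in\omega}\vartheta(u,a),$$
where $c(\omega)>0$ accounts for the chance moves. The reward $r(\omega)\in\{0,1\}$ is not identically zero. The success probability is $p(\vartheta)=\sum_\omega r(\omega)\pi^\vartheta(\omega)$.

A *state* $n$ consists of real weights $n(u,a)>0$, with totals $N(u)=\sum_a n(u,a)$. It defines the policy $\theta^n(u,a)=n(u,a)/N(u)$. We abbreviate $\pi_n=\pi^{\theta^n}$ and $p(n)=p(\theta^n)$. Let $e_\omega$ be the indicator vector of the draws in $\omega$.

> **Algorithm 1** Urn reinforcement
>
> 1. Start from initial weights $n=\alpha$.
> 2. In each round, sample $\omega\sim\pi_n$.
> 3. If $r(\omega)=1$, set $n\leftarrow n+e_\omega$.

Failures leave the state unchanged and $p(n)>0$, so there are almost surely infinitely many successes. Let $X_k$ be the state after the $k$th success, with $X_0=\alpha$. From state $n$, the next rewarded play is $\omega$ with probability $r(\omega)\pi_n(\omega)/p(n)$.

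**Definition 3.1 (Signaling chain).** There are $\ell\ge2$ agents. Agent $j$ owns two urns $(j,+)$ and $(j,-)$, each with colours $+$ and $-$. Nature draws a uniform bit $y_0$. For $j=1,\dots,\ell$, agent $j$ draws $y_j$ from urn $(j,y_{j-1})$. The reward is $\mathbf 1\{y_\ell=y_0\}$.

**The Team as a Mixture of Reference Policies.** Let $\rho_n$ be the law on policies under which the urns are independent and $\vartheta(u,\cdot)\sim\mathrm{Dirichlet}(n(u,\cdot))$. A play uses each urn at most once, so independence and Dirichlet conjugacy give
$$\pi_n(\omega)=\int\pi^\vartheta(\omega)\,\rho_n(d\vartheta),\qquad \rho_{n+e_\omega}(d\vartheta)=\frac{\pi^\vartheta(\omega)}{\pi_n(\omega)}\,\rho_n(d\vartheta).\tag{1}$$

**Remark 3.2.** By (1), the team samples from the Bayesian predictor with prior $\rho_\alpha$, conditioned on its rewarded plays alone. Algorithm 1 is therefore the sampling loop of RF-SeqBoN (Yu et al., 2025), with threshold one and a continuum of reference policies.

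## 4 Fundamental Limits of Reward Filtering

Filtering moves the posterior toward successful policies. We show that it cannot place much probability on any one well-mixed state. Define
$$\nu(n)=\prod_{u\in U}\frac{N(u)}{\prod_{a\in\mathcal A_u}n(u,a)},\qquad \mu(n)=p(n)\,\nu(n).$$

**Theorem 4.1.** For every team, every $k\ge0$ and every state $n$:

(i) $\mathbb E[p(X_{k+1})\mid X_k=n]=p(n)+\mathrm{Var}_{\rho_n}(p)/p(n)$.

(ii) $\mathbb P(X_k=n)\le\mu(n)/\mu(\alpha)$.

*Proof Sketch.* Conditioning on success weights each reference policy by its success probability, which gives (i).

For (ii), each factor of $\nu$ is the weight that an urn's counts receive under the improper Dirichlet mixture with all parameters zero. Draws from a mixture are exchangeable. Given the counts, the last draw is therefore a uniformly chosen ball. Computing the weight of "counts $n$, followed by $\omega$" forwards and backwards gives
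$$\nu(n)\,\pi_n(\omega)=\nu(n+e_\omega)\,\pi_{n+e_\omega}(\omega).\tag{2}$$
This holds for each play separately, so it survives any filter. Summing over rewarded plays gives (ii). ∎

The two parts work together. By (i), a team can remain well mixed only near critical points of $p$. By (ii), it is unlikely to be near a given set of volume zero.

**Corollary 4.2.** Suppose that every play uses every urn and that $p$ is not constant. Then $\min_{u,a}\theta^{X_k}(u,a)\to0$ in probability. In particular, convergence to a fully mixed policy has probability zero.

**Remark 4.3.** This covers every simultaneous-move game with a common Bernoulli reward and non-constant payoff. Its equilibria may be degenerate to any order, and they need not be isolated.

## 5 Learning to Signal with Reward-Filtered Sequences

In a chain, the policy of agent $j$ is a $2\times2$ stochastic matrix $\theta_j$ whose rows are indexed by its input. Put $d_j=\det\theta_j$ and $\Lambda=\prod_jd_j$. Then
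$$p=\tfrac12\operatorname{tr}(\theta_1\cdots\theta_\ell)=\tfrac12(1+\Lambda).$$

**Theorem 5.1.** Let $\ell\ge2$, and let the initial weights be arbitrary positive numbers. Almost surely, every $\theta_j$ converges to a permutation matrix, and $\theta_1\cdots\theta_\ell$ converges to the identity. In particular, $p(X_k)\to1$.

*Proof Sketch.* Once $\Lambda$ is positive and every agent's preference exceeds its remaining noise, all preferences grow and the chain learns. Failure leaves two possibilities. The process may settle at a fully mixed policy with $\Lambda=0$. Otherwise it comes within a polynomially small distance of $\{\Lambda=0\}$ infinitely often, while all weights are $k^{1-o(1)}$. Theorem 4.1(ii) gives both possibilities probability zero. ∎

Let $T_\ell$ be the least $k$ such that $p(X_i)\ge3/4$ for all $i\ge k$.

**Theorem 5.2.** Let all initial weights equal one. For every $\delta\in(0,1)$ there are constants $0<c<C$ such that, for all sufficiently large $\ell$,
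$$\mathbb P\big(\exp(e^{c\ell})\le T_\ell\le\exp(e^{C\ell})\big)\ge1-\delta.$$

**Remark 5.3.** The same statement holds if we count rounds instead of successes. Since $p(X_k)\ge(k+4)^{-\ell}$, the first $k$ successes take at least $k$ rounds, and at most $(k+4)^{\ell+1}$ rounds in expectation.

## 6 Conclusion

A team of urn learners is a Bayesian mixture conditioned on its own rewarded outputs. Its urns satisfy a balance relation that holds under every reward filter. We used it to prove that binary signaling chains of every length learn almost surely, and that the time required is doubly exponential in the length.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.1

By (1), $\pi_n(\omega)\,p(n+e_\omega)=\int\pi^\vartheta(\omega)\,p(\vartheta)\,\rho_n(d\vartheta)$. Sum over rewarded plays and divide by $p(n)=\int p\,d\rho_n$. The conditional expectation in (i) is then $\int p^2\,d\rho_n/p(n)$, as claimed.

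To verify (2), suppose that $\omega$ draws colour $a$ from urn $u$. This urn contributes $1/\prod_{b\ne a}n(u,b)$ to both sides. An unused urn also contributes the same factor to both sides.

We prove (ii) by induction on $k$, the case $k=0$ being immediate. Summing over the plays for which $n-e_\omega$ has positive entries,
$$\mathbb P(X_{k+1}=n)\le\sum_\omega\frac{\mu(n-e_\omega)}{\mu(\alpha)}\cdot\frac{r(\omega)\,\pi_{n-e_\omega}(\omega)}{p(n-e_\omega)}=\frac{\nu(n)}{\mu(\alpha)}\sum_\omega r(\omega)\pi_n(\omega)\le\frac{\mu(n)}{\mu(\alpha)}.\qquad∎$$

### A.2 Proof of Corollary 4.2

Let $p_{u,a}(\theta)$ be the success probability when urn $u$ is forced to give colour $a$. Define
$$g_u(\theta)=\sum_a\theta(u,a)\big(p_{u,a}(\theta)-p(\theta)\big)^2,\qquad g=\sum_ug_u.$$
The polynomial $g$ is not identically zero on the policy space, since otherwise $p$ would depend on no urn. Hence $\{g=0\}$ has volume zero.

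Conditioning on $\vartheta(u,\cdot)$ and using the Dirichlet covariance gives $\mathrm{Var}_{\rho_n}(p)\ge g_u(\theta^n)/(N(u)+1)$. Since $p\le1$, Theorem 4.1(i) implies $\sum_{k\ge1}g(\theta^{X_k})/k<\infty$ almost surely. One step changes $g(\theta^{X_k})$ by $O(1/k)$. Each late visit to $\{g\ge\eta\}$ therefore adds at least a fixed positive amount to the tail of this series. It follows that $g(\theta^{X_k})\to0$ almost surely.

Put $\Delta=\sum_u(|\mathcal A_u|-1)$ and fix $v>0$. Distributing $k$ additional balls in each urn gives a grid of at most $(k+1)^\Delta$ policies, which contains $\theta^{X_k}$. The uniform measure on this grid converges weakly to normalized volume. By Theorem 4.1(ii), each grid point with all coordinates at least $v$ has probability $O_v(k^{-\Delta})$. As $\{g\le\eta\}$ is closed,
$$\limsup_k\mathbb P\Big(\min_{u,a}\theta^{X_k}(u,a)\ge v\Big)\le C_v\operatorname{vol}\{g\le\eta\}$$
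for every $\eta>0$. Now let $\eta\to0$. ∎

## Appendix B. Proofs for Section 5

### B.1 Auxiliary Lemmas

Time counts successes, and we omit the time argument when it is clear. Agent indices are taken modulo $\ell$. Let $n_{j,a,b}$ be the weight of colour $b$ in urn $(j,a)$. The table of agent $j$ has row sums $N_{j,a}$, column sums $M_{j,b}$, and total $K_j=k+O(1)$. Define
$$\xi_{j,a}=\log\frac{n_{j,a,a}}{n_{j,a,-a}},\qquad L_j=\xi_{j,+}+\xi_{j,-},\qquad\lambda=\min_j|L_j|.$$
Then
$$d_j=\tfrac12\big(\tanh(\xi_{j,+}/2)+\tanh(\xi_{j,-}/2)\big).\tag{3}$$
Thus $d_j$ has the sign of $L_j$, and $|d_j|\le|L_j|$. In particular, $|\Lambda|\le\lambda$. We also put
$$Q_j=\theta_{j+1}\cdots\theta_{j+\ell-1},\qquad P_j=\theta_jQ_j,\qquad D_j=\det Q_j=\prod_{i\ne j}d_i,$$
$$\gamma=\frac1{1+\Lambda}\ge\frac12,\qquad w_j=\frac1{N_{j,+}}+\frac1{N_{j,-}}\ge\frac4{K_j}.$$

**Lemma B.1.**

(a) In any product of the agents' matrices that contains $\theta_j$, the two entries of each column have ratio at most $e^{|L_j|}$.

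(b) We have $|d_j|\le1-e^{-|L_j|}$ and $n_{j,a,b}\ge e^{-|L_j|}N_{j,a}M_{j,b}/K_j$.

(c) If $|L_j|>1$, then $|d_j|\ge\frac13\min_bM_{j,b}/K_j$.

*Proof.* The ratios $\theta_j(+,+)/\theta_j(-,+)$ and $\theta_j(-,-)/\theta_j(+,-)$ lie on the same side of one, and their product is $e^{L_j}$. This proves (a) for $\theta_j$ itself. Multiplying on the left averages rows, and multiplying on the right forms nonnegative combinations of columns. Both operations preserve the bound.

The entries in either column of $\theta_j$ differ by $|d_j|$, and $M_{j,b}/K_j$ is a weighted average of column $b$. This gives (b). If $|L_j|>1$, some column has ratio greater than $e^{1/2}$. Since $1-e^{-1/2}>1/3$, this gives (c). ∎

A *counter* is an adapted process $Z(k)$ with a fixed initial value $Z(0)>0$ and increments in $\{0,1\}$. Let $q(k)$ be the conditional probability that the next increment is one. Define
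$$R(k)=\log Z(k)-\sum_{i<k}\frac{q(i)}{Z(i)},\qquad \varepsilon_Z(k)=\sup_{i,i'\ge k}|R(i)-R(i')|+\sup_{i\ge k}\log\frac{Z(i+1)}{Z(i)}.$$
The quantity $\varepsilon_Z(k)$ measures the noise remaining after time $k$. It is nonincreasing in $k$ and depends on the future of the path.

**Lemma B.2.**

(a) For a stopping time $\sigma$, we have $\mathbb E[\varepsilon_Z(\sigma)\mid\mathcal F_\sigma]\le8Z(\sigma)^{-1/2}$ on $\{\sigma<\infty,\ Z(\sigma)\ge1\}$.

(b) Almost surely, $R$ converges, $\varepsilon_Z(k)\to0$, and $\sup_kZ(k)^{1/3}\varepsilon_Z(k)<\infty$.

*Proof.* Let $Y$ be the martingale with increments $(Z(i+1)-Z(i)-q(i))/Z(i)$, and write $z=Z(\sigma)$. The conditional expected quadratic variation of $Y$ after $\sigma$ is at most $\sum_{m\ge0}(z+m)^{-2}$. The total variation of $R-Y$ after $\sigma$ is at most half of this sum, because $0\le x-\log(1+x)\le x^2/2$.

Taking $\sigma=0$ shows that $R$ converges. The jumps of $\log Z$ tend to zero, since $Z$ either diverges or is eventually constant. Hence $\varepsilon_Z(k)\to0$.

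For $z\ge1$ the sum is at most $2/z$. Doob's inequality bounds the expectation in (a) by $4\sqrt{2/z}+2/z\le8/\sqrt z$.

Let $\sigma_m$ be the first time that $Z\ge2^m$. By (a),
$$\mathbb P\big(\sigma_m<\infty,\ \varepsilon_Z(\sigma_m)>2^{-m/3}\big)\le8\cdot2^{-m/6}.$$
The Borel–Cantelli lemma and the monotonicity of $\varepsilon_Z$ give the last claim. ∎

A rewarded play is a cyclic word, and its probability is $\gamma\prod_j\theta_j(y_{j-1},y_j)$. Therefore
$$\frac qZ=\frac{\gamma\,Q_j(b,a)}{N_{j,a}}\ \text{ for }Z=n_{j,a,b},\qquad\frac qZ=\frac{\gamma\,P_j(a,a)}{N_{j,a}}\ \text{ for }Z=N_{j,a}.\tag{4}$$
Let $\varepsilon_j$ be the sum of $\varepsilon_Z$ over the four counters $n_{j,a,b}$. Since $Q_j(a,a)-Q_j(-a,a)=D_j$, for $k\le k'$ we obtain
$$\begin{aligned}\xi_{j,a}(k')-\xi_{j,a}(k)&=\sum_{k\le i<k'}\frac{\gamma D_j}{N_{j,a}}(i)\pm\varepsilon_j(k),\\ L_j(k')-L_j(k)&=\sum_{k\le i<k'}(\gamma D_jw_j)(i)\pm\varepsilon_j(k).\end{aligned}\tag{5}$$
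Moreover, each step from time $k$ onward changes $L_j$ by at most $\varepsilon_j(k)$. The next lemma holds on every path satisfying Lemma B.2(b).

**Lemma B.3.**

(a) Suppose that $\Lambda(k)>0$ and $|L_j(k)|>\varepsilon_j(k)$ for all $j$. Then no $L_j$ changes sign afterwards, and the conclusion of Theorem 5.1 holds.

(b) For $h\ge0$ and $k\le k'$,
$$|L_j(k')|\le\max\{|L_j(k)|,\ h+\varepsilon_j(k)\}+\varepsilon_j(k)+\sum_i(\gamma|D_j|w_j)(i),$$
where the sum runs over the $i\in[k,k')$ with $\Lambda(i)>0$ and $|L_j(i)|>h$.

(c) Suppose that $|L_j(k)|\le\varepsilon$ and $\varepsilon_j(k)\le\varepsilon$. If $k'\ge k$ and $\Lambda\le0$ on $(k,k')$, then $|L_j(k')|\le3\varepsilon$.

*Proof.* (a) Let $s_j$ be the sign of $L_j(k)$. While the signs are unchanged, $s_jD_j>0$ for every $j$. By (5) and induction, $s_jL_j\ge|L_j(k)|-\varepsilon_j(k)>0$ at all later times.

Each $s_j\xi_{j,a}$ is then the sum of a nondecreasing sequence and a convergent one, so it has a limit in $(-\infty,\infty]$. The two limits for agent $j$ have positive sum. By (3), $s_jd_j$ has a positive limit, and hence so does $s_jD_j$. Since $\gamma\ge1/2$ and $N_{j,a}\le k+O(1)$, equation (5) gives $s_j\xi_{j,a}\to\infty$. Thus $\theta_j$ tends to the permutation matrix with determinant $s_j$, and $\prod_js_j=1$.

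(b) By symmetry we may assume $L_j(k')>h$. Let $m\ge k$ be the least time such that $L_j>h$ throughout $[m,k']$. Then $L_j(m)$ is at most the stated maximum. On $[m,k')$ the sign of $D_j$ is that of $\Lambda$. Apply (5) from $m$ to $k'$.

(c) We may assume $k'>k$. Then $|L_j(k+1)|\le2\varepsilon$, and (b) applies from time $k+1$ with $h=0$. ∎

The mixture bound enters through the next lemma. For $k\ge1$, put $V(k)=\prod_{j,a,b}(n_{j,a,b}(k)/k)$.

**Lemma B.4.** For all $k\ge1$ and $v,\zeta>0$,
$$\mathbb P\big(V(k)\ge v,\ |\Lambda(k)|\le\zeta\big)\le\frac{C_{\ell,\alpha}}v\Big(\sqrt\zeta+\frac1k\Big).$$
If all initial weights equal one, we may take $C_{\ell,\alpha}=2500^\ell$.

*Proof.* Let $K=\lceil\max_jK_j\rceil\ge k+1$. By Theorem 4.1(ii), each state with $V\ge v$ has probability at most $K^{2\ell}/(v\,k^{4\ell}\mu(\alpha))$.

We count the states with $|\Lambda|\le\zeta$. First fix, for each agent, the number of successes in which its input was $+$. There are at most $K^\ell$ choices. These determine all row and column sums, because $y_\ell=y_0$ in a success. The table of agent $j$ is then determined by $n_{j,+,+}$, and
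$$d_j=\frac{n_{j,+,+}}{N_{j,+}}-\frac{M_{j,+}-n_{j,+,+}}{N_{j,-}}.$$
So $d_j$ takes at most $K$ values, at spacing at least $4/K$. At most one value has $|d_j|<1/K$. Over the other values,
$$\sum|d_j|^{-1/2}\le2\sum_{m=1}^K(m/K)^{-1/2}\le4K.$$

At most $\ell K^{\ell-1}$ tuples $(d_j)$ have an entry with $|d_j|<1/K$. Among the other tuples, at most $\sqrt\zeta\,(4K)^\ell$ have $|\Lambda|\le\zeta$, since each of these satisfies $1\le\sqrt\zeta\prod_j|d_j|^{-1/2}$. The probability in question is therefore at most
$$\frac{(K/k)^{4\ell}}{v\,\mu(\alpha)}\Big(4^\ell\sqrt\zeta+\frac\ell K\Big).$$
With unit initial weights, $K\le5k$ and $\mu(\alpha)\ge1$. ∎

### B.2 Proof of Theorem 5.1

Let $F$ be the event that the conclusion fails. Call a time $k$ *critical* if $|L_j(k)|\le\varepsilon_j(k)$ for some $j$. If an $L_j$ changes sign between $k$ and $k+1$, then $k$ is critical. On $F$, every time with $\Lambda\ge0$ is critical, by Lemma B.3(a). We split $F$ into two cases.

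**Case 1: finitely many critical times.** Eventually the signs $s_j$ of the $L_j$ are constant and $\Lambda<0$. Then $s_jL_j>0$ and $s_jD_j<0$, so (5) forces
$$\sum_k\gamma|D_j|w_j<\infty\quad\text{for every }j.$$
Hence every $\xi_{j,a}$ has a finite limit, and $D_j$ converges. Since $w_j\ge4/K_j$, the limit of $D_j$ is zero. Thus $\Lambda\to0$.

All limiting matrices have positive entries, so the increment probability of each $n_{j,a,b}$ has a positive limit. By the martingale law of large numbers, so does $V(k)$.

Fix $v>0$. By Fatou's lemma and Lemma B.4, the event that $V(k)\ge v$ eventually and $\Lambda\to0$ has probability at most $C_{\ell,\alpha}\sqrt\zeta/v$, for every $\zeta>0$. This event is therefore null. A union over rational $v$ shows that Case 1 has probability zero.

**Case 2: infinitely many critical times.** For large $k$, let $\tau(k)\le k$ be the last critical time, and let $j(k)$ be an agent witnessing it. Then $\tau(k)\to\infty$, and $\Lambda<0$ on $(\tau(k),k]$. Lemma B.3(c) gives
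$$|\Lambda(k)|\le\lambda(k)\le3\,\varepsilon_{j(k)}(\tau(k))\longrightarrow0.\tag{6}$$

*Growth of the urn totals.* Regard $N_j$ and $M_j$ as row vectors, so that $N_j\theta_j=M_j$. The vectors $N_{j+1}$ and $M_j$ receive the same increments. Their difference is thus constant, and $N_{j+1}\le\kappa M_j$ entrywise for a constant $\kappa\ge1$. Going once around the cycle gives
$$N_j=N_jP_j+O(1),\qquad N_j\le\kappa^\ell N_jP_j.$$
By Lemma B.1(a), $(N_jP_j)(a)\le e^\lambda K_jP_j(a,a)$. Consequently,
$$\frac{\gamma\,P_j(a,a)}{N_{j,a}}\ge\frac{\gamma e^{-\lambda}}{K_j}\max\Big\{\kappa^{-\ell},\ 1-\frac{O(1)}{N_{j,a}}\Big\}.$$
Here $\gamma e^{-\lambda}\to1$ by (6). By (4) and Lemma B.2(b), the first term of the maximum gives $N_{j,a}\to\infty$. The second then gives $N_{j,a}\ge k^{1-o(1)}$. The column sums satisfy the same bound, so Lemma B.1(b) yields
$$n_{j,a,b}(k)\ge e^{-|L_j(k)|}\,k^{1-o(1)}.\tag{7}$$

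*Growth of all weights.* At a late critical time $\tau$, the witnessing agent has $|L_j|\le1$. By (7) and Lemma B.2(b), it has $\varepsilon_j(\tau)\le\tau^{-1/3+o(1)}$. Thus (6) improves to
$$\lambda(k)\le\tau(k)^{-1/4}\quad\text{for all large }k.\tag{8}$$

Now apply Lemma B.3(b) with $h=1$ to any agent $j$. Every time $i$ in the sum is critical. For large $i$, (8) shows that some agent other than $j$ has $|L|\le i^{-1/4}$, and so $|D_j(i)|\le i^{-1/4}$. Also $\gamma(i)\le1$ and $w_j(i)\le i^{-1+o(1)}$. The sum converges, so every $L_j$ is bounded. By (7), $V(k)\ge k^{-o(1)}$.

*Conclusion.* For each late critical time $\tau$, take the power of two $k\in[\tau,2\tau)$. By (8), infinitely many powers of two satisfy
$$V(k)\ge k^{-1/16}\quad\text{and}\quad|\Lambda(k)|\le2k^{-1/4}.$$
By Lemma B.4, this event has probability $O(k^{-1/16})$, which is summable over the powers of two. The Borel–Cantelli lemma shows that Case 2 has probability zero. ∎

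### B.3 Proof of Theorem 5.2

With unit initial weights, $K_j=K:=k+4$ and $N_{j+1}=M_j$. The probability vectors $x_j=N_j/K$ satisfy
$$x_j\theta_j=x_{j+1},\qquad x_{j+1}Q_j=x_j,\qquad x_jP_j=x_j.$$
Put $u_j=2+\varepsilon_j(0)$ and $B=68/\delta$. Lemma B.2(a) gives $\mathbb Eu_j\le34$. So $\sum_ju_j\le B\ell$ with probability at least $1-\delta/2$. We work on this event and take $\ell$ large.

**Step 1: the lower bound.** Call agent $j$ *calm* if $u_j\le2B$. At least $\ell/2$ agents are calm. Set
$$t=1-e^{-2B},\qquad\beta=e^{2B}t^{\ell/2-2},\qquad k_0=\lfloor e^{1/(12\beta)}\rfloor,\qquad H(k)=\sum_{i<k}\frac1{i+4}.$$
For large $\ell$ we have $\beta\le1/3$. We claim that every counter $Z=n_{j,a,b}$ satisfies
$$|\log Z(k)-H(k)|\le\tfrac14+\varepsilon_Z(0)\qquad\text{for }k\le k_0.\tag{9}$$
At any time where (9) holds for all these counters, it implies
$$|L_j|\le u_j-1,\qquad|\xi_{j,a}|\le u_j-1,\qquad n_{j,a,b}\ge Ke^{-u_j}.\tag{10}$$

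Suppose that (9) holds at time $i$. Then calm agents have $|L|\le2B$, and hence $|d|\le t$. In particular, $|\Lambda|\le\beta$. Write $Q_j=G\theta G'$, where $\theta$ is its last calm factor. Then $|\det G|\le t^{\ell/2-2}$.

By Lemma B.1(a), the entries of a column $z$ of $\theta G'$ have ratio at most $e^{2B}$. The entries of $Gz$ are at least $\min z$, and they differ by $|\det G|\,|z_+-z_-|\le\beta\min z$. Since $x_j(a)$ is an average of column $a$ of $Q_j$, we get $Q_j(b,a)/x_j(a)=1\pm\beta$.

Equation (4) now gives $q/Z=(1\pm3\beta)/(i+4)$. Since $3\beta H(k_0)\le3\beta\log k_0\le1/4$, induction proves (9).

Thus $p(X_{k_0})\le(1+\beta)/2<3/4$, and $T_\ell>k_0$. As $\log\log k_0=\Theta(\ell)$, the lower bound follows.

**Step 2: the remaining noise.** By (10), all $6\ell$ counters $n_{j,a,b}$ and $N_{j,a}$ are at least $k_0^{3/4}$ at time $k_0$. This latter event belongs to $\mathcal F_{k_0}$. Put $\varepsilon=k_0^{-1/4}$. By Lemma B.2(a) and Markov's inequality, we may discard an event of probability at most $48\ell k_0^{-1/8}=o(1)$ and assume
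$$\sum_Z\varepsilon_Z(k_0)\le\varepsilon.$$
Note that $\varepsilon$ is doubly exponentially small in $\ell$. For a large constant $A=A(\delta)$, define
$$S=e^{A\ell},\qquad\eta=S^{-2},\qquad k_1=\lceil k_0e^S\rceil.$$

**Step 3: reaching $\eta$ suffices.** Suppose that $\Lambda(k)\ge\eta$ for some $k\in[k_0,k_1]$. Then $|L_j(k)|\ge\eta>\varepsilon$ for every $j$, so the signs $s_j$ never change again, by Lemma B.3(a). By (3) and (5), no $|d_j|$ later falls more than $\varepsilon$ below its value at time $k$. Hence $|D_j|\ge\Lambda\ge\eta-\ell\varepsilon\ge\eta/2$ from then on. For $k'\ge k_1$, (5) gives
$$s_j\xi_{j,a}(k')\ge-\log(k_1+1)-1+\frac\eta4\log\frac{k'+4}{k_1+4}.$$
This exceeds $\log(4\ell)$ once $\log k'\ge20\eta^{-1}\log k_1$. At that point $|d_j|\ge1-1/(2\ell)$ for every $j$, and so $p\ge3/4$. Therefore $\log T_\ell\le e^{C\ell}$ for a constant $C=C(\delta)$.

**Step 4: the state if $\eta$ is not reached.** Suppose that $\Lambda<\eta$ throughout $[k_0,k_1]$. We show that at time $k_1$,
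$$|\Lambda|\le\frac{2B\ell}S,\qquad|L_j|\le u_j+1,\qquad\min_bx_{j+1}(b)\ge e^{-3u_j-1}.\tag{11}$$

Call a time *marked* if $\Lambda\ge0$ or $\lambda\le\varepsilon$. Let $m$ be the first marked time in $[k_0,k_1]$, and let $m=k_1$ if there is none. The signs are constant on $[k_0,m]$, and $\Lambda<0$ on $[k_0,m)$. By (5) and (10),
$$\sum_{k_0\le i<m}\gamma|D_j|w_j\le u_j,\qquad|L_j(m)|\le u_j,\qquad|\xi_{j,a}(m)|\le2u_j.\tag{12}$$
At time $m$, all entries of $\theta_j$ are thus at least $e^{-3u_j}$, and so are those of $x_{j+1}$.

*If there is no marked time,* only the first bound in (11) remains. We have $\sum_{k_0\le i<k_1}\gamma w_1\ge S$. By (12), some $i\in[k_0,k_1)$ has $|\Lambda(i)|\le|D_1(i)|\le B\ell/S$. Equations (3) and (5) give $|d_j(k_1)|\le|d_j(i)|+\varepsilon$ for every $j$. Hence $|\Lambda(k_1)|\le B\ell/S+\ell\varepsilon\le2B\ell/S$.

*If there is a marked time,* we first show that $|\Lambda|\le\eta$ on $[m,k_1]$. Let $k$ lie in this interval with $\Lambda(k)<0$, and let $m'\le k$ be the last marked time. If $\lambda(m')>\varepsilon$, then $\Lambda(m')>0$, so $m'<k$ and $m'+1$ is also marked. This is a contradiction, and hence $\lambda(m')\le\varepsilon$. Lemma B.3(c) gives $|\Lambda(k)|\le3\varepsilon\le\eta$. This also proves the first bound in (11).

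Next write $x=x_j(a)$. Since $x_jP_j=x_j$ and $\det P_j=\Lambda$, we have $P_j(a,a)=x+\Lambda(1-x)$. For $Z=N_{j,a}$, equation (4) gives
$$\Big|\frac qZ-\frac1K\Big|=\frac{|\Lambda|\,|1-2x|}{(1+\Lambda)\,xK}\le\frac{2\eta}{xK}.$$
Also $\sum_{m\le i<k_1}1/K\le2S$. As long as $x\ge e^{-3B\ell-1}$, the change in $\log x$ since time $m$ is therefore at most
$$4e^{3B\ell+1}/S+\varepsilon+O(1/k_0)$$
in absolute value. This is less than one when $A$ is large. Induction gives $x_{j+1}(b)\ge e^{-3u_j-1}$ throughout $[m,k_1]$.

Finally, apply Lemma B.3(b) on $[m,k_1]$ with $h=1$. At each time in the sum, Lemma B.1(c) gives $|D_j|=\Lambda/|d_j|\le3\eta e^{3B\ell+1}$. Also $\gamma\le1$ and $w_j\le2e^{3B\ell+1}/K$. The sum is at most $12e^{6B\ell+2}/S\le1/2$, so $|L_j(k_1)|\le u_j+1$. This proves (11).

**Step 5: that state is unlikely.** By Lemma B.1(b), the bounds (11) imply
$$V(k_1)\ge\exp\Big(-28\sum_ju_j-12\ell\Big)\ge e^{-40B\ell}.$$
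The time $k_1$ is deterministic. By Lemma B.4, the situation in Step 4 has probability at most
$$2500^\ell\,e^{40B\ell}\Big(\sqrt{2B\ell/S}+1/k_1\Big),$$
which is $o(1)$ when $A$ is large. Both bounds of the theorem therefore hold with probability at least $1-\delta/2-o(1)$. ∎

## Appendix C. Limitations and Discussion

**Other signaling networks.** Theorem 4.1 holds for every team, but Theorems 5.1 and 5.2 require binary signals and a fair source. These assumptions make both urns of an agent drift in the same direction in (5). Some restriction is necessary, since two agents with more states can already fail to learn a perfect code (Hu, Skyrms and Tarrès, 2011). We do not settle the networks with two senders or two receivers discussed by Argiento et al. (2009) and Skyrms (2009).

**Constants.** The constants in Theorem 5.2 depend on $\delta$. We do not know whether $\ell^{-1}\log\log T_\ell$ converges in probability.

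## References

- Argiento, R., Pemantle, R., Skyrms, B. and Volkov, S. (2009). Learning to signal: analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications* 119.
- Beggs, A. W. (2005). On the convergence of reinforcement learning. *Journal of Economic Theory* 122.
- Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 32.
- Eshel, I. and Akin, E. (1983). Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology* 18.
- Gosti, G. (2018). Signalling chains with probe and adjust learning. *Connection Science* 30.
- Hofbauer, J. (1996). Evolutionary dynamics for bimatrix games: a Hamiltonian system? *Journal of Mathematical Biology* 34.
- Hopkins, E. and Posch, M. (2005). Attainability of boundary points under reinforcement learning. *Games and Economic Behavior* 53.
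- Hu, Y., Skyrms, B. and Tarrès, P. (2011). Reinforcement learning in signaling game. arXiv preprint.
- Kious, D. and Tarrès, P. (2016). Reinforcement learning in social networks. arXiv preprint.
- Lewis, D. (1969). *Convention*. Harvard University Press.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
- Pemantle, R. (1991). When are touchpoints limits for generalized Pólya urns? *Proceedings of the American Mathematical Society* 113.
- Roth, A. E. and Erev, I. (1995). Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. *Games and Economic Behavior* 8.
- Skyrms, B. (2009). Evolution of signalling systems with multiple senders and receivers. *Philosophical Transactions of the Royal Society B* 364.
- Skyrms, B. (2010). *Signals: Evolution, Learning, and Information*. Oxford University Press.
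- Tarrès, P. (2004). Vertex-reinforced random walk on ℤ eventually gets stuck on five points. *Annals of Probability* 32.
- Watkins, C. and Buttkewitz, Y. (2014). Sex as Gibbs sampling: a probability model of evolution. arXiv preprint.
- Yu, Y., Di, Q., Gu, Q. and Zhou, D. (2025). On the limits of test-time compute: sequential reward filtering for better inference. arXiv:2512.04558.
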